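# THE ALGEBRA OF THE ⊗ OPERATION ON UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In [Paz, 1987], pseudographoids are represented by families of undirected graphs closed under an operation ⊗, which marginalizes two graphs to their common vertices and intersects them. The operation is stated there to be associative. It is not, and we ask which laws it does obey. The multiplication tables of finite ⊗-closed families are fully characterized. The laws of ⊗ are decidable in polynomial time but have no finite basis. The largest number of graphs generated by k graphs is 1, 3, 13, 200378 for k = 1, 2, 3, 4, and for k ≥ 4 it lies between towers of twos of heights k and k+1. If auxiliary vertices are allowed, log\* n + O(1) graphs generate every graph on n given vertices. Finally, representing the pseudographoid generated by k graphs by means of ⊗ takes exactly (k−2)2^(k−1) + 1 multiplications in the worst case.

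## 1. Introduction

Let G₁, …, G_k be undirected graphs on overlapping sets of variables. A triple (X, Z, Y) of disjoint sets is *represented* in a graph if all its elements are vertices of the graph and Z separates X from Y. A *pseudographoid* is a set of triples closed under:

- **Symmetry:** (X, Z, Y) → (Y, Z, X)
- **Decomposition:** (X, Z, YW) → (X, Z, Y)
- **Weak union:** (X, Z, YW) → (X, ZW, Y)
- **Intersection:** (X, ZY, W) & (X, ZW, Y) → (X, Z, YW)

Paz showed that inference with these axioms can be carried out on the graphs themselves, by a single binary operation ⊗. Remark 1 in Section 6 of [Paz, 1987] asserts that ⊗ is commutative, idempotent and associative. If so, k graphs would have at most 2^k − 1 products. Associativity fails, however, and so the independencies displayed by a product depend on its bracketing.

We determine the algebra that takes the place of the asserted one. The main result, Theorem 3, says exactly which finite multiplication tables are those of ⊗-closed families of graphs. From it we obtain:

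1. all the laws of ⊗, and the fact that finitely many do not suffice (Section 6);
2. the number of products of k graphs, which is a tower of twos already for treewidth two (Section 7), although it is at most doubly exponential for forests (Section 8);
3. the exact worst-case number of multiplications needed for inference, as a function of k (Section 9).

Earlier work is discussed in Section 10.

## 2. Some Definitions

Graphs are finite and simple. For U ⊆ V(G), the *marginal* G^U is the graph on U in which u and v are adjacent iff G has a u–v path with no inner vertex in U. The following facts are immediate.

- Marginalizing to U and then to U′ ⊆ U is the same as marginalizing to U′.
- If H is a spanning subgraph of G, then H^U is a spanning subgraph of G^U.
- A triple over U is represented in G^U iff it is represented in G.

The operation of [Paz, 1987, Section 3] is

G ⊗ H = G^U ∩ H^U, where U = V(G) ∩ V(H).

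We allow U to be empty, but this does not occur in our constructions. The *products* of G₁, …, G_k are all graphs obtained from them by repeated use of ⊗, including the G_i themselves.

**Example.** Let G be the path 1–3–2. Let H have vertices 1, 2, 3 and the single edge 12. Let J be the edge 12 on the vertices 1, 2. Then (G ⊗ H) ⊗ J has no edge, whereas G ⊗ (H ⊗ J) = J.

## 3. Layered Groupoids

A *groupoid* is a nonempty set A with a binary operation, written ab.

**Definition.** A groupoid is *layered* if there are a partial order ≤ on A, a join semilattice L and a map c: A → L such that:

- **L1.** a ≤ b implies c(a) ≤ c(b).
- **L2.** c(ab) = c(a) ∨ c(b).
- **L3.** a ≤ ab and b ≤ ab.
- **L4.** If a ≤ d, b ≤ d and c(d) = c(ab), then ab ≤ d.

Thus ab is the least upper bound of a and b *within its own layer* c⁻¹(c(a) ∨ c(b)). It follows that the operation is commutative and idempotent, and that a ≤ b iff ab = b.

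**Lemma 1.** Every nonempty ⊗-closed family of graphs is layered.

**Proof.** Put G ≤ H if V(H) ⊆ V(G) and H is a subgraph of G^{V(H)}. This is a partial order by Section 2. Put c(G) = V(G), with vertex sets ordered by reverse inclusion. Then L1–L4 follow directly from the definition of ⊗. □

## 4. The Graphs Γ(r) and their Construction

Let A be a finite layered groupoid. We may take L = c(A), so L has a greatest element 1. Let R be any graph whose edges are labelled by elements of A.

We build a set of vertices, each with a *type* in L, and a set of labelled pairs of vertices, called *links*.

1. The vertices of R have type 1. Its edges, with their labels, are the *root* links.

2. For each link uv, with label s say, and each s′ ≤ s with c(s′) ≠ c(s), add a path from u to v through new vertices. The path has one inner vertex of each type ℓ satisfying

   ℓ ≥ c(s′) and ℓ ≱ c(s),

   in any order. The type c(s′) qualifies, so there is at least one inner vertex. Call this path a *strand*. Its edges are new links with label s′ and *parent* uv. Step 2 is applied to them in turn.

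3. For r ∈ A, let Γ(r) be the graph whose vertices are those of type ≥ c(r), and whose edges are the links with a label s such that s ≥ r and c(s) = c(r).

The construction terminates, since c strictly decreases from parent to child.

**Remarks.**

a. Both ends of a link labelled s have type ≥ c(s). Hence Γ(r) is well defined.

b. Only the vertices of R have type 1.

c. Each strand is a path added in parallel to an existing link. So if R has treewidth at most two, then so does every Γ(r).

d. Let e be a root link labelled s. If r ≤ s, then Γ(r) contains e or the strand on e labelled r, so it connects the ends of e. If r ≰ s, then Γ(r) contains neither e nor any descendant of e.

**Lemma 2.** Γ(r₁r₂) = Γ(r₁) ⊗ Γ(r₂) for all r₁, r₂ ∈ A.

**Proof.** Put r = r₁r₂ and ℓ = c(r), and let U be the set of vertices of type ≥ ℓ. By L2, both sides have vertex set U.

Let uv be an edge of Γ(r), with label s. Then s ≥ r_i and c(s) = ℓ. If c(r_i) = ℓ, then uv is an edge of Γ(r_i). Otherwise the strand on uv labelled r_i is a path in Γ(r_i) whose inner vertices have types ≱ ℓ. In both cases uv is an edge of Γ(r_i)^U.

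Conversely, let u, v ∈ U be distinct, and for i = 1, 2 let P_i be a u–v path in Γ(r_i) with no inner vertex in U. We must show that uv is an edge of Γ(r).

Call a link *low* if its label s has c(s) ≤ ℓ. Call a low link *leading* if it is a root or its parent is not low. Every edge of P_i is low. It is therefore equal to, or descended from, a unique leading link, whose label is ≥ r_i.

Call a vertex *deep* if it is an inner vertex of a strand whose parent is low. By step 2, deep vertices are outside U. All the links at a deep vertex descend from one leading link e, and the only vertices on descendants of e that are not deep are the ends of e. Cut P_i at its vertices that are not deep, and replace each piece by the corresponding leading link. We obtain a u–v path Q_i which consists of leading links with labels ≥ r_i and has no inner vertex in U.

*Claim.* Either Q_i is the root link uv, or one of u, v is an inner vertex of a strand of leading links.

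If the first link of Q_i is a root, then its ends are in U, and it is all of Q_i. Otherwise the first link lies on a strand σ, all of whose links are leading. An inner vertex of σ lies on no leading link outside σ. Moreover σ has an inner vertex of type ℓ, because its links are low and its parent is not. So if u is an end of σ, then Q_i must follow σ and must stop no later than that vertex. Then v is an inner vertex of σ. This proves the claim.

If u, v ∈ V(R), the claim shows that Q₁ and Q₂ are the same root link. Otherwise we may assume that u is an inner vertex of a strand of leading links, and then Q₁ and Q₂ both begin with links of that strand. In either case their first links have the same label s, and s ≥ r₁, r₂.

By L1 and L2, c(s) ≥ ℓ. The links are low, so c(s) = ℓ. By L4, s ≥ r. By Remark a, both ends of the first link of Q₁ are in U. That link is therefore uv, and it is an edge of Γ(r). □

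## 5. A Complete Characterization of ⊗-Closed Families

**Theorem 3.** A finite groupoid is isomorphic to a ⊗-closed family of graphs if and only if it is layered. The graphs can be chosen of treewidth at most two. The condition can be tested in polynomial time from the multiplication table.

**Proof.** Necessity is Lemma 1. For sufficiency, let R be a matching with one edge labelled s for each s ∈ A. By Lemma 2, Γ is a homomorphism. The root labelled s is an edge of Γ(s), so Γ(r) = Γ(s) implies r ≤ s, and symmetrically s ≤ r. Thus Γ is injective. Remark c bounds the treewidth.

For the test, the order is forced, since a ≤ b iff ab = b. Let θ be the least congruence whose quotient is a semilattice. It is computable in polynomial time. If some map c satisfies L1–L4, then its kernel contains θ, so the quotient map by θ also satisfies L1–L4. It suffices to check this one order and this one map. □

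## 6. The Laws of ⊗

A *term* is a bracketed product of variables, viewed as a binary tree. Its *content* c(t) is its set of variables. The content of a node is that of the subterm at the node. A *law* is an equation between terms which holds for all graphs.

**Definition.** Write t ⊑ s if there is a map φ from the nodes of t to the nodes of s which preserves contents, and which sends each child of a node n to φ(n) or to a descendant of φ(n). Write t ≡ s if t ⊑ s and s ⊑ t.

The relation ⊑ is a preorder. By considering the image of the root we get:

- **T1.** Each subterm of s is ⊑ s, and t ⊑ s implies c(t) ⊆ c(s).
- **T2.** If t ⊑ s₁s₂ and c(t) ≠ c(s₁s₂), then t ⊑ s₁ or t ⊑ s₂.
- **T3.** If t₁ ⊑ s, t₂ ⊑ s and c(t₁t₂) = c(s), then t₁t₂ ⊑ s.

By T1 and T3, ≡ is a congruence, and the classes of terms in x₁, …, x_k form a layered groupoid F_k. For a set C of variables, let P_C be the poset of elements whose content is a proper subset of C.

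**Lemma 4.** Let |C| ≥ 2. The map t ↦ D(t) = {w ∈ P_C : w ⊑ t} is an order isomorphism from the elements of content C onto those down-sets of P_C which contain two elements whose contents have union C. In particular, F_k is finite.

**Proof.** The children of a lowest node of content C in t are two such elements of D(t). Clearly t ⊑ s implies D(t) ⊆ D(s). Conversely, if D(t) ⊆ D(s), then every subterm of t is ⊑ s, by induction and T3.

Given a down-set D with two such elements u and v, multiply uv by the other elements of D, one at a time. By T1 and T2 the result t has D(t) = D. Finiteness follows along with this by induction on |C|. □

**Theorem 5.** The equation s = t is a law if and only if s ≡ t. This is decidable in polynomial time.

**Proof.** Suppose φ witnesses t ⊑ s, and substitute graphs for the variables. We show by induction that the value at each node n of t is ≤ the value at φ(n). For a leaf this is idempotence. For an inner node, the values at both children are ≤ the value at φ(n), by induction and L3. Since n and φ(n) have the same content, L4 applies. So s ≡ t implies that s = t is a law.

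Conversely, F_k is isomorphic to a family of graphs by Theorem 3, so every law holds in F_k.

For the algorithm, a variable is ⊑ s iff it occurs in s. A term t = t₁t₂ is ⊑ s iff either t is ⊑ a child of s, or c(t) = c(s) and t₁, t₂ ⊑ s. This recursion involves only pairs of subterms. □

**Example.** A term without repeated variables is determined, up to commutativity, by the contents of its nodes. So no law identifies two of the (2k−3)!! commutatively distinct ways of multiplying k graphs once each.

**Theorem 6.** No set of laws in a bounded number of variables implies all the laws. In particular, the laws have no finite basis.

**Proof.** Let n ≥ 3, Y = {y₁, …, y_n} and C = Y ∪ {x}. Put

u = (⋯(y₁y₂)⋯)y_n and v = (⋯(y_n y_{n−1})⋯)y₁.

A term with several variables has a node whose content has size two. The only such contents in u and v are {y₁, y₂} and {y_n, y_{n−1}}, respectively. Hence:

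(1) a term which is ⊑ u and ⊑ v contains only one variable.

By Lemma 4 and Theorem 5, (xu)v = (xv)u is a law. We show that it cannot be derived from laws in fewer than n variables.

Let s ≡ (xu)v. By T2, every subterm of s with content other than C is ⊑ x, u or v. Call a subterm *critical* if it has content C and its children do not. One child of a critical subterm is then ⊑ x. The other has content Y and, by (1), is ⊑ exactly one of u and v. Say accordingly that the critical subterm is of *kind u* or *kind v*.

The term (xu)v has no critical subterm of kind v, and (xv)u has one. A derivation would therefore contain a step from a term s with none to a term s′ with one, say N. The step replaces σ(p) by σ(q), where σ is a substitution and p = q is a law in fewer than n variables.

The node N cannot lie outside the replaced subterm, since the corresponding node of s has equivalent children. Nor can it lie inside σ(z) for a variable z of q, since z also occurs in p. So N = σ(q′) for a subterm q′ of q which is not a variable. Therefore:

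(2) for each z ∈ c(q′), either σ(z) ⊑ x or σ(z) ⊑ v.

Since q ⊑ p, there is a subterm p′ of p with c(p′) = c(q′), and σ(p′) has content C. Choose a minimal subterm p″ of p′ such that σ(p″) has content C. By (2), p″ is not a variable. So σ(p″) is critical in s, and is of kind u.

Thus p″ has a child p₁ such that σ(p₁) has content Y and is ⊑ u. By (1) and (2), σ(z) contains only one variable for each z ∈ c(p₁). Hence p₁ has at least n variables, a contradiction. □

## 7. The Number of Products

Let f(k) be the largest number of distinct products of k graphs. Put tow(0) = 1 and tow(k+1) = 2^{tow(k)}, so that tow(4) = 65536.

**Theorem 7.** We have f(k) = |F_k|, and the maximum is attained by graphs of treewidth at most two. The values for k = 1, 2, 3, 4 are 1, 3, 13, 200378. For k ≥ 4,

tow(k) ≤ f(k) ≤ tow(k+1).

**Proof.** The products of k graphs form a homomorphic image of F_k by Theorem 5, and F_k itself is realized by Theorem 3. We count with Lemma 4.

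*Small values.* There is one element for each content of size one or two; call the latter elements *pairs*. The elements with a given content of size three correspond to the seven nonempty sets of pairs within it, ordered by inclusion. This gives 1, 3 and 13.

For a content of size four, the down-set contains all four variables, and its pairs form a graph E on them. Within a three-element set that spans j edges of E, we must choose a down-set of the poset of nonempty subsets of a j-set. For j = 0, 1, 2, 3 there are 1, 2, 5, 19 choices. Multiplying over the four three-element sets and summing over E gives:

| Edges of E | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Down-sets | 1 | 24 | 288 | 2308 | 13275 | 54150 | 130321 |

The total is 200367. The condition of Lemma 4 fails exactly when the down-set has no element with three variables and E has no two disjoint edges. This happens 3³ = 27 times. So f(4) = 4 + 6 + 28 + 200340 = 200378.

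*Upper bound.* At most kf(k−1) elements of F_k omit a variable, so f(k) ≤ 2^{kf(k−1)+1}. We claim that (k+2)f(k) ≤ tow(k+1) for k ≥ 3. This holds for k = 3. For k ≥ 4 we have f(k−1) ≥ 2^{k−1} − 1, so 2(k+2) ≤ 2^{f(k−1)}. By induction,

(k+2)f(k) ≤ 2^{(k+1)f(k−1)} ≤ 2^{tow(k)}.

*Lower bound.* Let w_k be the largest size of an antichain among the elements of F_k that contain all k variables. Let k ≥ 5 and a_k = kw_{k−1}. Elements with different contents of equal size are incomparable. So there is an antichain B of a_k elements, each with k−1 variables.

For nonempty S ⊆ B, let [S] be the element of full content whose down-set is generated by S and the variables. By Lemma 4,

(3) [S] ⊑ [S′] iff S ⊆ S′.

Counting the variables too, f(k) ≥ 2^{a_k}. Taking the sets S of middle size, w_k ≥ 2^{a_k}/(a_k+1).

To start the recursion, take E complete in the count above. Down-sets of equal size form an antichain, so w₄ is at least the coefficient of q¹³ in

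(1 + 3q + 3q² + 4q³ + 3q⁴ + 3q⁵ + q⁶ + q⁷)⁴,

where the polynomial in parentheses counts the 19 choices by size. The coefficient is 13860. Hence a₅ ≥ 69300 > (21/20)·tow(4).

If a = a_k satisfies a ≥ (21/20)·tow(k−1), with k ≥ 5, then

a_{k+1} ≥ 2^{20a/21} · 2^{a/21}/(a+1) ≥ 2·tow(k).

Therefore a_k > tow(k−1), and f(k) > tow(k), for all k ≥ 5. □

Let log\* m be the least j with tow(j) ≥ m. Let γ(n) be the least number of graphs, with arbitrary vertex sets, whose products include every graph on {1, …, n}.

**Corollary 8.** Let n ≥ 7 and m = n(n−1)/2. Then

log\* m ≤ γ(n) ≤ log\* m + 1.

Also, five graphs suffice to generate every graph on 372 given vertices.

**Proof.** If k graphs suffice, then 2^m ≤ f(k) ≤ tow(k+1), so m ≤ tow(k).

Conversely, suppose k ≥ 5 and a_k > m. Choose distinct elements b₀ and b_e of B, one b_e for each pair e of {1, …, n}. Apply Section 4 to F_k, taking for R the complete graph on {1, …, n} with e labelled [B − b_e].

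Given a graph H on {1, …, n}, put S = {b₀} ∪ {b_e : e is not an edge of H}. By Remark b and (3), Γ([S]) = H. By Lemma 2, this graph is a product of Γ(x₁), …, Γ(x_k).

We may take k = log\* m + 1. For n = 372 we may take k = 5, since m = 69006 < a₅. □

Had ⊗ been associative, more than m generators would have been necessary.

## 8. Products of Forests

Treewidth two cannot be lowered to one in Theorem 7. A *block graph* is a graph in which the vertices of each cycle are pairwise adjacent. Forests are block graphs. The class is closed under intersection. It is also closed under marginals, since eliminating a vertex merges the blocks containing it into one clique.

Write H ⊴ K if H is a spanning subgraph of K whose components are induced subgraphs of K. This relation is transitive, and H ⊴ K implies H ∩ J ⊴ K ∩ J for any graph J on the same vertices. In particular, H, H′ ⊴ K implies H ∩ H′ ⊴ K.

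**Lemma 9.** Let K, K₁, …, K_m be block graphs on one vertex set containing U, and let H, H′ ⊴ K. Then:

(i) (⋂K_i)^U ⊴ ⋂K_i^U;

(ii) H^U ⊴ K^U;

(iii) (H ∩ H′)^U = H^U ∩ H′^U.

**Proof.** Suppose that, on a u–v path in a block graph, the two neighbours of an inner vertex w are not adjacent. Then w lies on every u–v path, since otherwise a cycle would pass through w and both neighbours.

For (i), let u, v ∈ U be connected in ⋂K_i and adjacent in each K_i^U. Take a shortest u–v path in ⋂K_i. Each inner vertex lies on every u–v path of some K_i, and is therefore outside U. So uv is an edge of (⋂K_i)^U.

For (ii) and (iii), let u, v ∈ U be connected in H, and let P be a shortest u–v path in H. It is induced in K, so its vertices lie on every u–v path of K. If uv is an edge of K^U, then P has no inner vertex in U, which gives (ii). If uv is an edge of H′^U, then in addition all vertices of P lie in one component of H′, so P is a path of H′. This gives the nontrivial inclusion in (iii). □

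**Theorem 10.** Any k block graphs, and in particular any k forests, have at most 2^{(k+1)^k} products.

**Proof.** For a nonempty set C of indices, put V_C = ⋂_{i∈C} V(G_i) and K_C = ⋂_{i∈C} G_i^{V_C}. Each K_C is a block graph.

A *chain* is a strictly increasing sequence of index sets beginning with a singleton. There are at most (k+1)^k chains, since a chain is determined by when, if ever, each index enters. Define H({i}) = G_i. When a chain π is extended by a set C, define

H(π, C) = H(π)^{V_C} ∩ K_C.

We claim that H(π) ⊴ K_{C′} if π ends in C′. Assuming this for π, parts (ii) and (i) of Lemma 9 give

H(π)^{V_C} ⊴ (K_{C′})^{V_C} ⊴ ⋂_{i∈C′} G_i^{V_C}.

Intersecting with K_C proves the claim for (π, C).

Next, the value of any term t of content C is an intersection of graphs H(π) for chains ending in C. Indeed, if t = t₁t₂, its value is a subgraph of K_C, and so equals

(t₁^{V_C} ∩ K_C) ∩ (t₂^{V_C} ∩ K_C).

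Each factor has the required form, by induction and part (iii). Every product is thus determined by a set of chains. □

## 9. The Cost of a Perfect Representation

A family of graphs *perfectly represents* a pseudographoid if the triples represented in its members are exactly those of the pseudographoid. A *computation* starts with G₁, …, G_k and at each step multiplies two graphs already available.

We use one result of [Paz, 1987], his Lemma 1: every triple represented in G ⊗ H follows by the pseudographoid axioms from the triples represented in G and H.

**Theorem 11.** Let k ≥ 2 and N_k = (k−2)2^{k−1} + 1.

(i) For any k graphs, a computation of N_k steps yields a perfect representation of the pseudographoid that they generate.

(ii) There are k graphs of treewidth at most two, and a triple (α, ∅, β) in the pseudographoid that they generate, such that every computation yielding a graph which represents this triple has at least N_k steps.

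**Proof.** Let M_{{i}} = x_i. For |C| ≥ 2, let M_C be a product of the elements M_{C−j}, j ∈ C, each used once. By induction and Lemma 4, M_C is the greatest element of F_k with content contained in C, whatever the bracketing. Computing all the M_C takes

Σ_{C≠∅} (|C| − 1) = N_k

steps.

(i) The triples represented in the products of the G_i form a pseudographoid. For separation in any one graph satisfies the four axioms, and the two premises of intersection involve the same variables, so if they are represented in G and H, then both are represented in G ⊗ H. By Paz's lemma, this is the pseudographoid generated by the G_i. A product of content C has the value of M_C as a spanning subgraph. Hence the values of the M_C represent all these triples.

(ii) Let M be the greatest element of F_k. Let R consist of vertices α and β and, for each s ≠ M in F_k, a separate path of length two from α to β with both edges labelled s. Put G_i = Γ(x_i). By Remark d, α and β are disconnected in Γ(r) exactly when r = M. So the triple is in the pseudographoid, and any computation representing it produces M when performed in F_k.

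Suppose a step g produces M_C, with |C| ≥ 2. Consider the q steps of content C on which g depends, including g. Call their operands of smaller content *inputs*. By repeated use of T2, each M_{C−j} is ⊑ some input. That input has content C−j, and so equals M_{C−j}. There are therefore at least |C| inputs.

These steps and inputs form a connected diagram with 2q arcs, so 2q ≥ q + |C| − 1. That is, at least |C| − 1 steps have content C. Since every M_{C−j} is also present, downward induction gives this bound for every C with |C| ≥ 2. Summing over C gives N_k. □

The graphs in (ii) are large. The bound concerns the dependence on k, not on the number of vertices.

## 10. Some Remarks

1. The failure of associativity does not affect the products formed in Section 6 of [Paz, 1987]. Any two graphs multiplied at one stage there have the same set of common vertices, so their bracketing is immaterial. The elements M_C above follow Paz's scheme of multiplying immediate predecessors. The new part of Theorem 11 is that no scheme does better in the worst case.

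2. The growth in Theorem 7 occurs for Markov networks of actual distributions. Given G₁, …, G_k, let their vertices be independent standard normal variables. For each edge uv of G_i, add to G_i alone a new vertex adjacent to u and v, whose value is the sum of those at u and v and of independent standard normal noise. Each enlarged graph is exactly the concentration graph of a marginal of one nondegenerate Gaussian distribution. Products involving at least two different generators are unchanged.

3. The proof of Lemma 1 applies to other operations that marginalize and then intersect. Examples are database relations, and statistical models regarded as sets of distributions (compare [Massa & Lauritzen, 2010]). By Theorem 3, every finite family closed under either operation is isomorphic to a family of graphs under ⊗.

4. Layered groupoids are commutative *directoids* in the sense of [Ježek & Quackenbush, 1990]. They are also semilattice sums of semilattices, in the sense of [Bergman, Penza & Romanowska, 2020]. In the sums of [Płonka, 1967] the layers are connected by homomorphisms, which would make the operation associative. Marginalization is only monotone.

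5. The relation ⊑ is the homomorphism preorder on labelled trees, used for other purposes by Hertling and by [Selivanov, 2004]. Its recursive evaluation resembles the algorithm for free lattices in [Whitman, 1941]. The example after Theorem 5 says that ⊗ has the largest spectrum possible for a commutative operation, in the sense of [Huang & Lehtonen, 2022]. We know of no earlier characterization of the ⊗-closed families as algebras, of their laws, or of their size.

## 11. Problems for Further Study

1. The laws have no finite basis. Can the finite layered groupoids be defined by finitely many implications between equations?

2. How many vertices are needed to realize a layered groupoid with m elements?

3. Determine the order of growth of the number of products of k forests, and of k chordal graphs.

## REFERENCES

Bergman, C., Penza, T. & Romanowska, A. B., "Semilattice Sums of Algebras and Mal'tsev Products of Varieties," *Algebra Universalis* 81, 2020; arXiv:2603.29747.

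Huang, J. & Lehtonen, E., "The Associative-Commutative Spectrum of a Binary Operation," arXiv:2202.11826, 2022.

Ježek, J. & Quackenbush, R., "Directoids: Algebraic Models of Up-Directed Sets," *Algebra Universalis* 27, 1990, pp. 49–69.

Massa, M. S. & Lauritzen, S. L., "Combining Statistical Models," *Contemporary Mathematics* 516, 2010.

Paz, A., "A Full Characterization of Pseudographoids in Terms of Families of Undirected Graphs," UCLA Cognitive Systems Laboratory, *Technical Report R-95* (CSD-870055), September 1987.

Płonka, J., "On a Method of Construction of Abstract Algebras," *Fundamenta Mathematicae* 61, 1967, pp. 183–189.

Selivanov, V. L., "Boolean Hierarchies of Partitions over a Reducible Base," *Algebra and Logic* 43, 2004.

Whitman, P. M., "Free Lattices," *Annals of Mathematics* 42, 1941, pp. 325–330.
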